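\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{The Worst-Case Number of Sensors Needed to Approximate\\ an Observability Gramian, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear time-invariant system with $n$ states, scalar sensors and a non-singular $T$-step observability Gramian, we ask how many reweighted sensors are needed to reproduce that Gramian with relative error $\epsilon$. Bopardikar showed that $O(\rho\,\epsilon^{-2}\log n)$ random samples suffice, where $\rho$ is the sum of the sensors' spectral leverage scores. We show that, for $32\le\rho\le n$ and $T\ge 16n/\rho$, the worst-case number is
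\[
\min\{\rho/\epsilon^{2},\ \rho\sqrt n/\epsilon,\ n^2\}
\]
up to a factor $O(\log^{5/2}n)$. First, we construct systems on which every selection method needs this many sensors. When $\rho/\epsilon^2\le n^{1-\alpha}$ for a fixed $\alpha>0$, we match the sampling bound up to a constant, including its logarithm. Second, we prove that a selection of size $O(\rho\sqrt n\,\epsilon^{-1}\log^{5/2}n)$ exists for every state matrix and every horizon. The exponent of $1/\epsilon$ therefore falls from two to one at $\epsilon=n^{-1/2}$. Third, we show that this gain comes from time invariance: in the same parameter range, time-varying systems can require order $\min\{\rho/\epsilon^2,n^2\}$ sensors.
\end{abstract}

\section{Introduction}
A designer who keeps only some of the sensors of a large system would like to know what accuracy a given number of them can deliver. When accuracy is measured on the observability Gramian, the available guarantees treat the contribution of each sensor as an arbitrary positive semidefinite matrix. These matrices are not arbitrary, since a single state matrix generates all of them. This paper determines, up to logarithmic factors, how much that structure is worth in the worst case. It gives no gain at moderate accuracy and a polynomial gain at high accuracy.

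\subsection{Related work}
Our starting point is reference \cite{bopardikar}. It gives sensor $k$ the score $\gamma_k=\lambda_{\max}(W^{-1}W_k)$, where $W_k$ is the Gramian of that sensor and $W$ is the full Gramian. With $\rho=\sum_k\gamma_k$, it proves that $O(\rho\epsilon^{-2}\log n)$ independent samples approximate $W$ in the semidefinite order, and it proposes sequential methods as a way to lower this number. References \cite{siami} and \cite{mousavi} allow the selection to change at every time step, which leads to a different problem with rank-one summands.

The sharpest bounds that apply to a fixed selection come from matrix sparsification. Reference \cite{bss} shows that $O(n/\epsilon^2)$ terms suffice for rank-one sums, and reference \cite{silva} extends this to any rank. Reference \cite{ivanov} attains the sampling bound by a greedy rule. Reference \cite{basu} gives an instance-specific bound, with a lower bound at constant accuracy. In matrix discrepancy, reference \cite{akbas} proves the matrix Spencer conjecture, and reference \cite{kathuria} replaces the logarithm of the dimension by that of the rank in signing positive semidefinite matrices. The resulting rates are all quadratic in $1/\epsilon$, until they reach the $n(n+1)/2$ terms that Carath\'eodory's theorem gives for exact representation.

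On the negative side, references \cite{klein} and \cite{mirrokni} use random matrices to prove lower bounds of the type $\epsilon^{-2}\log n$ for sparse convex combinations of vectors. Reference \cite{inp} shows that a logarithm is needed for equal-weight averages of positive semidefinite matrices. These works do not ask whether their examples are Gramians of a common system. At high accuracy, that question turns out to change the answer.

\subsection{Contributions}
We express all bounds in the parameters $n$, $\rho$ and $\epsilon$ of \cite{bopardikar}. The lower bounds assume $32\le\rho\le n$ and $T\ge16n/\rho$.

First, we prove a lower bound for every selection method, sequential or not (Theorem~\ref{thm:lower}). Its logarithmic part adapts the idea of \cite{klein,mirrokni} to Gramians. Its main new part is an explicit stable system that needs order $\rho\sqrt n/\epsilon$ sensors at high accuracy, until this reaches $n^2$.

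Second, we show that this example is the worst possible up to a factor $O(\log^{5/2}n)$ (Theorem~\ref{thm:upper}). No assumption is placed on the state matrix, which may be unstable or defective and may have arbitrarily clustered eigenvalues. The key step is an \emph{area law}. Every frequency band can be enlarged by at most a factor of two so that the projection onto output trajectories couples it to the remaining frequencies by only $O(\rho\log n)$, however many states the band contains. The theorem asserts existence, and we do not analyze running time.

Third, we construct time-varying systems for which the quadratic rate persists up to $n^2$ sensors (Theorem~\ref{thm:ltv}). No theorem about general positive semidefinite sums can therefore imply Theorem~\ref{thm:upper}.

Several tools are borrowed. We remove sensors by repeated partial coloring, as in \cite{reis}, with a potential in the spirit of \cite{lau}. We cancel the directions of large variance by linear constraints, as in \cite{bjm}. Our block decomposition follows hierarchical matrix methods \cite{hackbusch}, which have been applied to rank-structured Lyapunov equations \cite{massei}, and our splitting rule adapts the separator argument of \cite{harpeled}. The M\"obius-invariant estimate behind the area law is a finite-horizon analogue of the uniform trace condition in \cite{kupin}.

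\subsection{Organization of this paper}
Section~\ref{sec:problem} defines the worst-case number of sensors. Section~\ref{sec:main} describes the elimination procedure and states the bounds. Section~\ref{sec:appl} treats time-varying systems and other Gramians, and Section~\ref{sec:conclusion} lists open questions. The appendix contains the proofs of the theorems.

\section{Problem Formulation and Background}\label{sec:problem}
This section fixes the model and recalls the known bounds. We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, and $X^*$ for the conjugate transpose. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Logarithms are natural unless a base is shown.

\subsection{Model}
Consider the system
\begin{equation}\label{eq:model}
x_{t+1}=Ax_t,\qquad y_t=Cx_t,
\end{equation}
where $A\in\real^{n\times n}$ and the rows $c_1,\dots,c_m$ of $C\in\real^{m\times n}$ are the sensors. Noise does not enter the Gramians and is omitted. For a horizon $T\geq1$, let
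\[
W_k:=\sum_{t=0}^{T-1}(A^*)^tc_k^*c_kA^t,\qquad W:=\sum_{k=1}^mW_k .
\]
We assume throughout that $W\succ0$.

\subsection{Scores of the Sensors}
Define the normalized Gramians, the scores and the \emph{total score} by
\[
\widetilde W_k:=W^{-1/2}W_kW^{-1/2},\qquad \gamma_k:=\norm{\widetilde W_k},\qquad \rho:=\sum_{k=1}^m\gamma_k .
\]
The matrices $\widetilde W_k$ sum to $I$ and have rank at most $T$, so
\begin{equation}\label{eq:range}
\max\{1,n/T\}\le\rho\le n .
\end{equation}

\subsection*{Problem Statement}
For $\epsilon\in(0,1)$, an \emph{$\epsilon$-selection} is a vector $w\in[0,\infty)^m$ such that
\begin{equation}\label{eq:selection}
(1-\epsilon)W\preceq G:=\sum_{k=1}^mw_kW_k\preceq(1+\epsilon)W .
\end{equation}
Its \emph{size} is its number of non-zero entries. Let $q^*=q^*(n,\rho,T,\epsilon)$ be the least integer such that every system \eqref{eq:model} with at most $n$ states, any number of sensors, and total score at most $\rho$ at horizon $T$ has an $\epsilon$-selection of size at most $q^*$. Theorem~3.4 of \cite{bopardikar}, with failure probability $1/2$, and Carath\'eodory's theorem give
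\begin{equation}\label{eq:known}
q^*\le\min\Big\{\Big\lceil\frac{4\rho}{\epsilon^2}\log(4n)\Big\rceil,\ \frac{n(n+1)}2\Big\}.
\end{equation}
Our goal is to determine how far \eqref{eq:known} can be improved.

\section{Elimination Algorithm and Main Results}\label{sec:main}
We first describe a selection procedure that uses time invariance, and then compare its guarantee with what any procedure can achieve.

\subsection{The Algorithm}
The procedure rests on the fact that the single-sensor Gramians lie close to a common subspace of low dimension.

\begin{proposition}[Low-dimensional approximation]\label{prop:split}
Let $S$ be a set of sensors of \eqref{eq:model} whose scores are at most $\gamma$, and let $D>0$. There are Hermitian matrices with $\widetilde W_k=L_k+R_k$ for $k\in S$, such that the real span of the $L_k$ has dimension at most $D$ and
\[
\Big\|\sum_{k\in S}R_k^2\Big\|\lesssim\gamma\,\frac{\rho\,n\log^4(2n)}{D}.
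\]
\end{proposition}

The trivial choice $L_k=0$ gives the bound $\gamma$. The proposition improves on it once $D$ exceeds about $\rho n$, which can be far below $n^2$. Algorithm~\ref{algo} changes the weights so that the parts $L_k$ cancel exactly and only the remainders cause error.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} The system \eqref{eq:model} and a target size $q_0$. Set $w_k=1$ for all $k$.
\WHILE{the size $m'$ of $w$ exceeds $q_0$}
\STATE Compute $\widetilde W_k$, $\gamma_k$ and the total score $\rho'$ for the system with rows $\sqrt{w_k}\,c_k$, $w_k>0$.
\STATE Let $S$ be its sensors with $\gamma_k\le2\rho'/m'$. Apply Proposition~\ref{prop:split} with $D=|S|/4$.
\STATE Take $x\in[-1,1]^S$ from Lemma~\ref{lem:color}, subject to $\sum_kx_kL_k=0$ and $\sum_kx_k\gamma_k=0$.
\STATE Replace $x$ by $-x$ if more of its entries equal $1$ than $-1$. Set $w_k\leftarrow(1+x_k)w_k$ for $k\in S$.
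\ENDWHILE
\STATE \textbf{Output:} The weights $w$.
\end{algorithmic}
\caption{Balanced Sensor Elimination}\label{algo}
\end{algorithm}

\subsection{Main results: Sensor Complexity Bounds}

\begin{theorem}[Lower bound for every method]\label{thm:lower}
Let $32\le\rho\le n$, $T\ge16n/\rho$ and $\epsilon\in(0,1)$. Then
\[
q^*\gtrsim\min\Big\{\frac{\rho}{\epsilon^2}\log\Big(2+\frac{n\epsilon^2}{\rho}\Big),\ \frac{\rho\sqrt n}{\epsilon},\ n^2\Big\}.
\]
\end{theorem}

The hypotheses differ only by constant factors from \eqref{eq:range}, which every system satisfies. The next result shows that the middle term cannot be removed by a better example.

\begin{theorem}[Upper bound linear in $1/\epsilon$]\label{thm:upper}
For every system \eqref{eq:model}, every horizon at which $W\succ0$ and every $\epsilon\in(0,1)$, there is a target size
\[
q_0\lesssim\frac{\rho\sqrt n}{\epsilon}\log^{5/2}(2n)
\]
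for which Algorithm~\ref{algo} returns an $\epsilon$-selection of size at most $q_0$.
\end{theorem}

Together with \eqref{eq:known}, the two theorems give the following characterization.

\begin{corollary}[Worst-case number of sensors]\label{cor}
Let $32\le\rho\le n$, $T\ge16n/\rho$ and $\epsilon\in(0,1)$. Then $\Phi\lesssim q^*\lesssim\Phi\log^{5/2}n$, where
\[
\Phi:=\begin{cases}
\rho/\epsilon^2,& \epsilon\ge n^{-1/2},\\
\rho\sqrt n/\epsilon,& \rho n^{-3/2}\le\epsilon\le n^{-1/2},\\
n^2,&\epsilon\le\rho n^{-3/2}.
\end{cases}
\]
If moreover $\rho/\epsilon^2\le n^{1-\alpha}$ with $\alpha>0$, then $\alpha\rho\epsilon^{-2}\log n\lesssim q^*\lesssim\rho\epsilon^{-2}\log n$.
\end{corollary}

The last claim holds because the first term of Theorem~\ref{thm:lower} is the smallest when $n\epsilon^2\ge\rho$. For fixed $\alpha$, no sequential method can improve the worst-case guarantee of one-shot sampling by more than a constant factor in that range.

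\begin{remark}[Observability through each sensor]
In the experiments of \cite{bopardikar}, each sensor alone observes the system. This property does not help in the worst case. For $\epsilon\le10^{-3}$, our example for the bound $q^*\gtrsim\Phi$ has a stable normal state matrix with distinct eigenvalues, and every pair $(A,c_k)$ is observable.
\end{remark}

\section{Applications: Time-varying Systems and Other Gramians}\label{sec:appl}
For a system $x_{t+1}=A_tx_t$, $y_t=Cx_t$, define Gramians, scores and selections as before, with $A_{t-1}\cdots A_0$ in place of $A^t$. The bound \eqref{eq:known} still holds, since its proof uses only $W_k\succeq0$. For these systems it is tight up to its logarithm at every accuracy.

\begin{theorem}[Time-varying systems]\label{thm:ltv}
Let $32\le\rho\le n$, $T\ge16n/\rho$ and $\epsilon\in(0,1)$. There is a real time-varying system with at most $n$ states, $W\succ0$ and total score at most $\rho$, for which every $\epsilon$-selection has size $\gtrsim\min\{\rho/\epsilon^2,n^2\}$.
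\end{theorem}

For example, take $\rho=32$, $T=n$ and $\epsilon=1/n$. Time-varying systems can need order $n^2$ sensors. For time-invariant systems the worst case is $n^{3/2}$, up to logarithmic factors.

\begin{remark}[Other Gramians]
By duality, all the results hold for actuator selection. Theorem~\ref{thm:upper} also gives selections of the same size for non-singular infinite-horizon Gramians of stable systems, and for non-singular continuous-time Gramians on a bounded interval. These are limits of the Gramians above, by truncation and by Riemann sums respectively. Discard the zero rows of $C$. The scores then converge to positive limits, and \eqref{eq:selection} implies $w_k\gamma_k\le2$. A subsequence of the selections therefore converges to a selection for the limit.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}
For $32\le\rho\le n$ and $T\ge16n/\rho$, we determined the worst-case number of sensors needed to approximate an observability Gramian, up to logarithmic factors. The rate of randomized sampling is optimal, to that precision, for $\epsilon\geq n^{-1/2}$. Below this accuracy, time invariance lowers the exponent of $1/\epsilon$ to one.

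A gap of $\log^{5/2}n$ remains in the middle range, and we do not know whether any logarithm is needed there. Other open directions are a fast implementation of Algorithm~\ref{algo}, total scores close to one, and periodic systems, which lie between Theorems~\ref{thm:upper} and~\ref{thm:ltv}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $e(x):=\exp(2\pi\ii x)$. Let $g$ and $\tau$ be the largest powers of two with $g\le\rho/32$ and $\tau\le16n/\rho$, and let $N:=g\tau$. Then
\[
g>\rho/64,\qquad \tau>8n/\rho,\qquad 16\le\tau\le T,\qquad n/8<N\le n/2 .
\]

It suffices to construct \emph{complex} systems with at most $N$ states and total score at most $16g$. Indeed, identify $\cplx^N$ with $\real^{2N}$ and replace sensor $k$ by the two real sensors $\operatorname{Re}(c_kx)$ and $\operatorname{Im}(c_kx)$. Their Gramian quadratic forms add up to $x^*W_kx$, so the total score at most doubles. Suppose that a real $\epsilon$-selection gives them weights $w_k'$ and $w_k''$. Averaging \eqref{eq:selection} over the initial states $x$ and $\ii x$ shows that the weights $(w'_k+w''_k)/2$ form a complex $\epsilon$-selection of no larger size. This reduction also applies to time-varying systems.

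\paragraph{Sensors indexed by characters.}
Consider $N'$ decoupled modes $x_t(j)=u_j(t)x_0(j)$, where the vectors $u_j\in\cplx^T$ have equal norms. Let $K_{ij}:=u_i^*u_j/\norm{u_j}^2$. Give mode $j$ a label $a_j$ in an abelian group $\mathcal G$ of order $M$. For each character $\chi$ of $\mathcal G$, take the sensor with row $(\chi(a_j))_j$. After a common rescaling of the rows,
\begin{equation}\label{eq:char}
(W_\chi)_{ij}=\frac1MK_{ij}\,\chi(a_j-a_i),\qquad W_{ij}=K_{ij}\,\mathbf 1\{a_i=a_j\}.
\end{equation}

\begin{lemma}\label{lem:char}
Suppose that $\frac12I\preceq W\preceq\frac32I$ and that
\begin{equation}\label{eq:cover}
\sum_{(i,j):\,a_j-a_i=z}|K_{ij}|^2\ge5N'\epsilon^2\qquad\text{for every }z\in\mathcal G .
\end{equation}
Then the total score is at most $2\norm K$, and every $\epsilon$-selection has size greater than $M/2$.
\end{lemma}

\begin{proof}
Each $W_\chi$ is unitarily equivalent to $K/M$, which gives the first claim. Let $w$ have size at most $M/2$, and put $f(z):=M^{-1}\sum_\chi(w_\chi-1)\chi(z)$. By Parseval's identity,
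\[
\sum_z|f(z)|^2=\frac1M\sum_\chi(w_\chi-1)^2\ge\frac12 .
\]
Since $(G-W)_{ij}=K_{ij}f(a_j-a_i)$, condition \eqref{eq:cover} gives $\norm{G-W}_F^2\ge\frac52N'\epsilon^2$. An $\epsilon$-selection would satisfy $\norm{G-W}_F^2\le N'\epsilon^2\norm W^2\le\frac94N'\epsilon^2$.
\end{proof}

\paragraph{Step 1: The polynomial terms, for $\epsilon\le10^{-3}$.}
The number $y:=\min\{N/2,(480\epsilon)^{-2}\}$ exceeds $4$. By Bertrand's postulate there is an odd prime $p\in(y/2,y]$. Let $b$ be the largest power of two such that
\begin{equation}\label{eq:b}
b\le\min\Big\{\frac N4,\ \frac{g}{120\,\epsilon\sqrt p}\Big\}.
\end{equation}
Both terms on the right are at least $4g$, so $b\ge4g$. With $\lambda:=2^{-1/\tau}$, take
\[
A=\sqrt\lambda\,\diag\Big(e\Big(\frac{j+1/4}{N}\Big)\Big)_{0\le j<N},\qquad
a_j=(j\bmod b,\ j^2\bmod p)\in\Z_b\times\Z_p .
\]
The quadratic labels come from the classical construction of Sidon sets. The offset $1/4$ makes the eigenvalues and their conjugates all distinct. Each real sensor has a non-zero coefficient on every mode, and so observes the real system by itself.

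Let $\pi_t$ be the probability distribution proportional to $\lambda^t$ on $0\le t<T$, extended by zero for $t\ge T$. Then $K_{ij}=\sum_t\pi_t\,e((j-i)t/N)$. Since $T\ge\tau$, we have $\pi_0\le2/\tau$.

We first bound $K$ and $W$. For a divisor $L$ of $N$, the principal submatrix of $K$ on a residue class modulo $N/L$ is circulant. Its eigenvalues are $L\sigma_s$ for $0\le s<L$, where $\sigma_s:=\sum_{t\equiv s\ (\mathrm{mod}\ L)}\pi_t$. As $\pi_t$ is non-increasing,
\[
\sigma_0\ge\dots\ge\sigma_{L-1}\ge\sigma_0-\pi_0 .
\]
The $\sigma_s$ sum to one, so $|L\sigma_s-1|\le2L/\tau$. Taking $L=N$ gives $\norm K\le1+2g\le3g$. Taking $L=N/b$ gives eigenvalues within $2g/b\le1/2$ of $1$. By \eqref{eq:char}, $W$ is block diagonal, and each block is a principal submatrix of $K$ inside one residue class modulo $b$. Hence $\frac12I\preceq W\preceq\frac32I$.

We next verify \eqref{eq:cover}. For $1\le d\le2b$, summing the geometric series and using $1-\lambda\ge1/(2\tau)$ gives
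\[
|K_{j,j+d}|=\frac{1-\lambda}{1-\lambda^T}\cdot\frac{|1-\lambda^Te(dT/N)|}{|1-\lambda e(d/N)|}
\ge\frac{1-\lambda}{1-\lambda+2\pi d/N}\ge\frac1{1+4\pi d/g}\ge\frac{g}{26b}.
\]
Fix $z=(z_1,z_2)\in\Z_b\times\Z_p$. Two integers $d\in[1,2b]$ are congruent to $z_1$ modulo $b$. Since $p\nmid b$, one of them is not divisible by $p$. For this $d$, the congruence $2dj+d^2\equiv z_2\pmod p$ has at least $\lfloor N/(2p)\rfloor\ge N/(4p)$ solutions with $0\le j<N/2$. Each has $j+d<N$ and $a_{j+d}-a_j=z$. By \eqref{eq:b}, the sum in \eqref{eq:cover} is therefore at least
\[
\frac N{4p}\cdot\frac{g^2}{676\,b^2}\ge\frac{14400}{2704}N\epsilon^2\ge5N\epsilon^2 .
\]
By Lemma~\ref{lem:char}, the total score is at most $6g$ and
\begin{equation}\label{eq:poly}
q^*>\frac{bp}2\gtrsim\min\Big\{Np,\frac{g\sqrt p}\epsilon\Big\}
\gtrsim\min\Big\{\frac\rho{\epsilon^2},\frac{\rho\sqrt n}\epsilon,n^2\Big\}.
\end{equation}
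The last step uses $p\gtrsim\min\{N,\epsilon^{-2}\}$ and $N\ge g$.

\paragraph{Step 2: The logarithm, for $\epsilon\le10^{-3}$.}
By \eqref{eq:poly}, we may assume that $n\epsilon^2/\rho$ exceeds a large absolute constant.

Let $B$ be an entrywise non-negative matrix with at most $\tau$ rows. The system with $A=\diag(e(i/T))_i$ and $c_k=(\sqrt{B_{ik}/T})_i$ has $W_k=\diag(B_{ik})_i$. A direct sum of $g$ copies, each with its own sensors, has at most $N$ states. Its total score and its minimum selection size are $g$ times those of one copy. It remains to choose $B$.

We use the net theorem for half-spaces \cite{hw,blumer}. For every distribution on $\real^M$ and every $\eta\in(0,1/2]$, some $O(M\eta^{-1}\log(1/\eta))$ points of its support meet every closed half-space of probability at least $\eta$.

Let $s:=\lfloor1/(100\epsilon^2)\rfloor$ and $M:=2js$, with an integer $j\ge1$ chosen below. Let $\sigma$ be uniform on $\{-1,1\}^M$. By the Paley--Zygmund inequality and symmetry, a sum of $s$ independent signs is at least $\sqrt s/2$ with probability at least $3/32$. Suppose that $x\in\real^M$ has $js$ entries equal to $-1$, and split those entries into $j$ groups of size $s$. The other entries contribute a symmetric random variable to $\langle x,\sigma\rangle$. Hence
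\begin{equation}\label{eq:half}
\langle x,\sigma\rangle\ge j\sqrt s/2
\end{equation}
with probability at least $\frac12(3/32)^j\ge22^{-j}$. The net theorem gives a set $\Sigma=-\Sigma$ of at most $C_0s\,100^j$ sign vectors, with $C_0$ absolute, that contains a solution of \eqref{eq:half} for every such $x$.

Let the rows of $B$ be $2\cdot\mathbf 1+\sigma$ for $\sigma\in\Sigma$. The entries lie in $[1,3]$, so one copy has total score at most $3$. If $w$ is an $\epsilon$-selection and $x=w-\mathbf 1$, the rows for $\sigma$ and $-\sigma$ together give
\[
|\langle x,\sigma\rangle|\le2\epsilon M=4\epsilon js<j\sqrt s/2\qquad\text{for all }\sigma\in\Sigma .
\]
Thus $w$ has size greater than $js$. Choose $j=\lfloor\log_{100}(\tau/(C_0s))\rfloor$, so that $B$ has at most $\tau$ rows. Since $\tau/s\ge800n\epsilon^2/\rho$ is large, we have $j\geq1$ and $j\gtrsim\log(2+n\epsilon^2/\rho)$. The bound $q^*>gjs$ proves the theorem in this case.

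\paragraph{Step 3: The case $\epsilon>10^{-3}$.}
Let $j=\lfloor\frac12\log_2\tau\rfloor$, and let the rows of $B$ be the indicator vectors of the $j$-element subsets of $\{1,\dots,2j\}$. There are at most $\tau$ rows, and one copy has total score $2$. Any $j$ sensors miss some row and give a singular $G$. Hence $q^*>gj\gtrsim\rho\log(2+n/\rho)$, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:split}}
Put $\ell:=\log(2n)$. Let $O:\cplx^n\to\cplx^T\otimes\cplx^m$ be the observability matrix, $Ox=(CA^tx)_{0\le t<T}$. Then $V:=OW^{-1/2}$ is an isometry, and $P:=VV^*$ is the orthogonal projection onto the space $\mathcal K$ of output trajectories. Let $E_k:=I\otimes e_ke_k^*$, where $e_k$ is a standard basis vector. Then $\widetilde W_k=V^*E_kV$ and $\norm{E_kP}^2=\gamma_k$. We identify an operator $Z$ on $\cplx^T$ with $Z\otimes I$. For every unit vector $u\in\cplx^T$,
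\begin{equation}\label{eq:profile}
\norm{(uu^*)P}_F^2=\sum_k\norm{P(u\otimes e_k)}^2\le\sum_k\gamma_k=\rho .
\end{equation}

Let $U$ be the cyclic shift, $(Uy)_t=y_{(t+1)\bmod T}$. Its eigenvalues are the $T$-th roots of unity, and they are simple. Fix a M\"obius map $\psi$ from the unit circle onto the extended real line that sends none of them to infinity. Call their images $\Omega\subset\real$ the \emph{frequencies}. For $J\subseteq\real$, let $\Pi_J$ be the spectral projection of $\psi(U)$ for $J$. Define measures on $\Omega$ and $\Omega^2$, and a boundary weight, by
\[
\nu(J):=\Tr(\Pi_JP),\qquad\kappa(J\times J'):=\norm{\Pi_JP\Pi_{J'}}_F^2,\qquad\partial(J):=\kappa(J\times J^c).
\]
Both measures have total mass $n$, and $\kappa$ is symmetric. By \eqref{eq:profile}, a single frequency has $\nu$-mass at most $\rho$.

The following lemma is the only place where time invariance is used.

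\begin{lemma}\label{lem:mobius}
For $\operatorname{Im}z>0$, let $\phi_z(\xi):=(\xi-z)/(\xi-\bar z)$. Then
\[
\sum_{\xi,\xi'\in\Omega}|\phi_z(\xi)-\phi_z(\xi')|^2\,\kappa(\{(\xi,\xi')\})\le8\rho .
\]
\end{lemma}

\begin{proof}
The left side equals $\norm{P-ZPZ^*}_F^2$ for the unitary matrix $Z:=\phi_z(\psi(U))$. The pole $\beta$ of $\phi_z\circ\psi$ lies off the unit circle. By continuity in $z$, we may assume that $\beta$ is finite and is not an eigenvalue of $A$. Then $Z$ is a linear combination of $I$ and $(U-\beta)^{-1}$.

Let $f\in\cplx^T$ be the basis vector of time $T-1$. We have $UO=OA+f\otimes C(I-A^T)$, and therefore
\[
(U-\beta)^{-1}O=O(A-\beta)^{-1}-\big((U-\beta)^{-1}f\big)\otimes C(I-A^T)(A-\beta)^{-1}.
\]
Thus $Z\mathcal K\subseteq\mathcal K+u\otimes\cplx^m$ for a single unit vector $u$. Let $P_1$ be the orthogonal projection onto $(I-uu^*)\mathcal K$. This space has dimension at most $n$, and it also contains $(I-uu^*)Z\mathcal K$.

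For $Q\in\{P,ZPZ^*\}$, it follows that $(I-P_1)Q=(I-P_1)(uu^*)Q$. Applying \eqref{eq:profile} to $u$ or to $Z^*u$ gives $\norm{(I-P_1)Q}_F^2\le\rho$. Hence
\[
\norm{Q-P_1}_F^2\le2n-2\Tr(P_1Q)=2\norm{(I-P_1)Q}_F^2\le2\rho .
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}[Area law]\label{lem:area}
Let $a:=96\rho\ell$. Every bounded closed interval $\Lambda_0$ of positive length lies in a concentric closed interval $\Lambda$, at most twice as long, with $\partial(\Lambda)\le a$.
\end{lemma}

\begin{proof}
Increasing affine changes of variable permute the functions $\phi_z$, so we may take $\Lambda_0=[-\frac12,\frac12]$. For $0<\delta\le1$, cover $[-1,1]$ by at most $3/\delta$ intervals of length $\delta$. Take one of them, with center $\xi_0$, and set $z=\xi_0+\ii\delta$. If $\xi$ lies in it and $|\xi-\xi'|\ge\delta$, then $|\xi-z|\le1.2\,\delta$ and $|\xi'-z|\le2.2\,|\xi-\xi'|$. So
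\[
|\phi_z(\xi)-\phi_z(\xi')|^2=\frac{4\delta^2|\xi-\xi'|^2}{|\xi-z|^2\,|\xi'-z|^2}\ge\frac12 .
\]
Applying Lemma~\ref{lem:mobius} to each interval of the cover gives
\[
\kappa\{(\xi,\xi'):|\xi|\le1,\ |\xi-\xi'|\ge\delta\}\le\min\{n,48\rho/\delta\}.
\]
Let $\Lambda=[-R,R]$ with $R$ uniform on $[\frac12,1]$. A pair lies in $\Lambda\times\Lambda^c$ only if $|\xi|\le1$, and then with probability at most $2\min\{1,|\xi-\xi'|\}$. Therefore
\[
\E[\partial(\Lambda)]\le2\int_0^1\min\{n,48\rho/\delta\}\,d\delta\le2+96\rho\log n\le a .\qedhere
\]
\end{proof}

We now prove the proposition. Let
\[
h:=\lceil\log_{4/3}n\rceil,\qquad r:=\Big\lfloor\frac{D}{72(h+1)n}\Big\rfloor ,
\]
and note that $h+1\le4\ell$. If $r<4\rho$, then $D\lesssim\rho n\ell$. In that case $L_k=0$ works, since $\sum_{k\in S}\widetilde W_k^2\preceq\gamma I$. From now on assume $r\ge4\rho$, and put $\theta:=a/r$.

\paragraph{Step 1: A tree of frequency sets.}
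Start from the root $\Omega$ and split every node $J$ with $\nu(J)>r$ as follows. Take a shortest closed interval $\Lambda_0$ with $\nu(J\cap\Lambda_0)\ge\nu(J)/4$. It has positive length, because single frequencies have mass at most $\rho<\nu(J)/4$. Take $\Lambda$ from Lemma~\ref{lem:area}, and let the children of $J$ be $J\cap\Lambda$ and $J\setminus\Lambda$.

The interval $\Lambda$ is a union of three closed intervals shorter than $\Lambda_0$. Each child therefore has between $1/4$ and $3/4$ of the mass of $J$. It follows that the tree has depth at most $h$ and at most $4n/r$ splits.

A node is obtained from $\Omega$ by intersecting with at most $h$ of the chosen intervals or their complements, so $\partial(J)\le ha$. Each chosen interval separates ordered pairs of total $\kappa$-weight at most $2a$. Hence every family $\mathcal F$ of pairwise disjoint nodes satisfies
\[
\sum_{J\in\mathcal F}\partial(J)\le2a\cdot\frac{4n}r=8n\theta .
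\]

\paragraph{Step 2: The effective dimension of a node.}
Let $Q_J:=\Pi_JP\Pi_J$. Let $H_J$ be its spectral projection for eigenvalues greater than $\theta$, and let $d_J$ be the rank of $H_J$. Then $H_J\preceq\Pi_J$ and
\begin{equation}\label{eq:tail}
\norm{(\Pi_J-H_J)P}^2\le\theta .
\end{equation}
An eigenvalue $\lambda>\theta$ of $Q_J$ satisfies $\lambda\ge1/2$ or $\lambda(1-\lambda)\ge\theta/2$. Since $\Tr Q_J=\nu(J)$ and $\Tr(Q_J-Q_J^2)=\partial(J)$, we obtain $d_J\le2\nu(J)+2\partial(J)/\theta$. By Step 1,
\begin{equation}\label{eq:dims}
\sum_{J\in\mathcal F}d_J\le18n\quad\text{for disjoint families},\qquad d_J\le2(h+1)r\quad\text{for leaves}.
\end{equation}

\paragraph{Step 3: Splitting each block.}
For a tuple of matrices $X=(X_k)_{k\in S}$, let
\[
v(X):=\max\Big\{\Big\|\sum_kX_kX_k^*\Big\|,\ \Big\|\sum_kX_k^*X_k\Big\|\Big\}^{1/2}.
\]
This is the larger of the norms of the block row and the block column formed by the $X_k$. It is therefore a norm, and $v(BXB')\le\norm B\,v(X)\norm{B'}$ for fixed matrices $B$ and $B'$.

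Put $Y_k:=PE_kP=V\widetilde W_kV^*$, so that $v(Y)\le\sqrt\gamma$. The tree gives the decomposition
\begin{equation}\label{eq:blocks}
Y_k=\sum_{\text{leaves }J}\Pi_JY_k\Pi_J+\sum_{\text{siblings }\{J,J'\}}\big(\Pi_JY_k\Pi_{J'}+\Pi_{J'}Y_k\Pi_J\big).
\end{equation}
For any two nodes, the identity $Y_k=PY_kP$ and \eqref{eq:tail} give
\begin{equation}\label{eq:trunc}
v(\Pi_JY\Pi_{J'}-H_JYH_{J'})\le v\big((\Pi_J-H_J)Y\Pi_{J'}\big)+v\big(H_JY(\Pi_{J'}-H_{J'})\big)\le2\sqrt{\gamma\theta}.
\end{equation}
For a leaf $J$, we keep the part $H_JY_kH_J$. It lies in a real space of dimension $d_J^2$, and \eqref{eq:trunc} bounds the remainder.

Now let $J\subseteq\Lambda$ and $J'\subseteq\Lambda^c$ be siblings, and put $B:=\Pi_\Lambda P\Pi_{\Lambda^c}$. Since $E_k$ commutes with $\Pi_\Lambda$,
\[
\Pi_\Lambda Y_k\Pi_{\Lambda^c}=BE_kP\Pi_{\Lambda^c}+\Pi_\Lambda PE_kB .
\]
For $k\in S$ we have $\norm{BE_kP}_F^2\le\gamma\norm{BE_k}_F^2$, and $\sum_k\norm{BE_k}_F^2\le\norm B_F^2\le a$. The second term is bounded in the same way. Thus $X_k:=H_JY_kH_{J'}$ satisfies
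\[
\sum_{k\in S}\norm{X_k}_F^2\le4\gamma a .
\]
Let $F\preceq H_J$ project onto $\min\{r,d_J\}$ leading eigenvectors of $\sum_kX_kX_k^*$. Let $F'\preceq H_{J'}$ project onto $\min\{r,d_{J'}\}$ leading eigenvectors of $\sum_kX_k^*X_k$. Both sums have trace at most $4\gamma a$, so
\[
v\big((I-F)X(I-F')\big)\le\sqrt{4\gamma a/r}=2\sqrt{\gamma\theta}.
\]
From the block $\Pi_JY_k\Pi_{J'}$ we keep $FX_k+(I-F)X_kF'$, and from the opposite block we keep its adjoint. As $k$ varies, the sum of these two parts stays in a real space of dimension at most $2r(d_J+d_{J'})$. With \eqref{eq:trunc}, the remainder of the block has $v\le4\sqrt{\gamma\theta}$.

\paragraph{Step 4: Summation.}
Let $\widehat L_k$ be the sum of the parts kept from \eqref{eq:blocks}, and let $\widehat R_k:=Y_k-\widehat L_k$. Both are Hermitian. The leaves are pairwise disjoint, and so are the nodes at any one depth. By \eqref{eq:dims}, the real span of the $\widehat L_k$ has dimension at most
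\[
36(h+1)nr+36hnr\le D .
\]
Add the remainders, together with their adjoints, over the sibling pairs at one depth. The square of the resulting matrix is block diagonal over the nodes at that depth. The value of $v$ for this sum is thus the maximum over the pairs, which is at most $4\sqrt{\gamma\theta}$. The same bound holds for the sum over the leaves. Therefore
\[
v(\widehat R)^2\le16(h+1)^2\,\frac{\gamma a}{r}\lesssim\frac{\gamma\rho n\ell^4}{D}.
\]
The matrices $L_k:=V^*\widehat L_kV$ and $R_k:=V^*\widehat R_kV$ have the required properties. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We need a partial coloring lemma of a standard kind, whose short proof we include.

\begin{lemma}\label{lem:color}
Let $R_1,\dots,R_s$ be Hermitian $n\times n$ matrices with $\norm{\sum_kR_k^2}\le\sigma^2$, where $\sigma>0$. Let $\mathcal H\subseteq\real^s$ be a subspace of dimension at least $s/2$. Then some $x\in\mathcal H\cap[-1,1]^s$ has at least $s/4$ entries in $\{-1,1\}$ and satisfies $\norm{\sum_kx_kR_k}\le\sigma\sqrt{8\ell}$, where $\ell=\log(2n)$.
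\end{lemma}

\begin{proof}
Let $\beta:=\sqrt{\ell/2}/\sigma$, and consider the convex function
\[
\Psi(x):=\log\Tr\exp\Big(\beta\sum_kx_k\diag(R_k,-R_k)\Big).
\]
It satisfies $\Psi(0)=\ell$ and $\Psi(x)\ge\beta\norm{\sum_kx_kR_k}$. For Hermitian $X$ and $R$, a computation in an eigenbasis of $X$ gives
\[
\frac{d^2}{dt^2}\Tr e^{X+tR}\Big|_{t=0}=\sum_{i,j}|R_{ij}|^2\int_0^1e^{u\lambda_i+(1-u)\lambda_j}\,du\le\Tr(e^XR^2).
\]
Summing over the coordinates shows that the Hessian of $\Psi$ has trace at most $\beta^2\sigma^2=\ell/2$ everywhere.

Let $x$ maximize $(\ell/s)\norm x^2-\Psi(x)$ over $\mathcal H\cap[-1,1]^s$. Comparison with the origin gives $\Psi(x)\le2\ell$, which is the claimed norm bound. Let $\mathcal H'$ consist of the vectors in $\mathcal H$ that vanish wherever $|x_k|=1$. The Hessian of the objective at $x$ is negative semidefinite on $\mathcal H'$. Taking its trace there, and using the convexity of $\Psi$, gives $(2\ell/s)\dim\mathcal H'\le\ell/2$. Hence $\dim\mathcal H'\le s/4$, so at least $s/4$ entries of $x$ have modulus one.
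\end{proof}

Consider a round of Algorithm~\ref{algo} that starts with $m'\ge8$ sensors, Gramian $W'\succ0$ and total score $\rho'$. The reweighted system is again of the form \eqref{eq:model}, so Proposition~\ref{prop:split} applies to it. By Markov's inequality, $s:=|S|\ge m'/2\ge4$. The constraints in line 5 leave a subspace of dimension at least $3s/4-1\ge s/2$.

Take $\gamma=2\rho'/m'$ and $D=s/4$ in Proposition~\ref{prop:split}. Lemma~\ref{lem:color} then gives
\[
\Big\|\sum_{k\in S}x_k\widetilde W_k\Big\|=\Big\|\sum_{k\in S}x_kR_k\Big\|\le\eta:=\frac{C_1\rho'\sqrt n\,\ell^{5/2}}{m'}
\]
for an absolute constant $C_1\ge1$. The round removes at least $s/8\ge m'/16$ sensors, and the new Gramian lies between $(1-\eta)W'$ and $(1+\eta)W'$. Put $x_k=0$ outside $S$. If $\eta<1$, the new total score is at most
\[
\sum_k\frac{(1+x_k)\gamma_k}{1-\eta}=\frac{\rho'}{1-\eta}.
\]

Set $q_0:=128\,C_1\rho\sqrt n\,\ell^{5/2}/\epsilon$, which exceeds $8$. Let $m_i$, $\rho_i$ and $\eta_i$ be the values in round $i$. The numbers $m_i$ exceed $q_0$ and satisfy $m_{i+1}\le\frac{15}{16}m_i$, so $\sum_i1/m_i\le16/q_0$. If $\rho_j\le2\rho$ for all $j\le i$, then
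\[
\sum_{j\le i}\eta_j\le\frac\epsilon4,\qquad\rho_{i+1}\le\frac{\rho}{\prod_{j\le i}(1-\eta_j)}\le\frac{4\rho}3 .
\]
By induction, these bounds hold in every round. The final Gramian lies between $(1-\epsilon/4)W$ and $\exp(\epsilon/4)W$, so it satisfies \eqref{eq:selection}. \qed

\subsection{Proof of Theorem~\ref{thm:ltv}}
We use $g$, $\tau$, $N$ and the reduction to complex systems from Section~\ref{app:lower}. If $\epsilon^2>1/(250g)$, then $1/\epsilon\lesssim\sqrt n$, and the claim follows from Theorem~\ref{thm:lower}. Otherwise, let $L$ be the largest odd integer with
\[
L\le\min\Big\{\frac\tau2,\ \frac1{\epsilon\sqrt{10g}}\Big\}.
\]
Then $L\ge5$, and $L$ is at least half of the right side. Take $N'=2gL\le N$ modes, with trajectories
\[
u_i(t)=e(it/L),\qquad u'_j(t)=e((t^2+jt)/L),\qquad0\le i,j<gL,
\]
for $0\le t<L$, and zero afterwards. Diagonal matrices $A_t$ with $A_{L-1}=0$ generate these trajectories.

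After normalization, the trajectories form $2g$ orthonormal bases of $\cplx^L$, so $\norm K=2g$. Since $L$ is odd, the quadratic Gauss sums $u_i^*u'_j$ have modulus $\sqrt L$. Every entry of $K$ between the two families thus has modulus $L^{-1/2}$.

Label $u_i$ by $(i,0)$ and $u'_j$ by $(0,j)$ in $\mathcal G=\Z_{gL}\times\Z_{gL}$. Only $u_0$ and $u'_0$ share a label, so $\norm{W-I}=L^{-1/2}<1/2$. Every element of $\mathcal G$ is a difference $(0,j)-(i,0)$. The sum in \eqref{eq:cover} is therefore at least $1/L\ge10gL\epsilon^2=5N'\epsilon^2$. By Lemma~\ref{lem:char}, the total score is at most $4g$, and every $\epsilon$-selection has size greater than
\[
(gL)^2/2\gtrsim\min\{n^2,\rho/\epsilon^2\}.
\]
This proves the theorem. \qed

\end{document}
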